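# Least-Order Output Feedback Control of Parabolic PDEs with Variable Coefficients and a Collocated Boundary Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a linear time-invariant controller with $n$ states can give a prescribed decay rate to a one-dimensional parabolic PDE with spatially varying coefficients, Neumann actuation and a collocated point measurement. For every $n$, we give a necessary and sufficient condition on the inertia of a Hankel matrix of size $n+1$ that depends on $n$ free frequencies. When the condition holds, a controller is found by solving linear equations. We then show that all the frequencies may be set to zero once $n\ge C_0(1+M)$, where $M$ measures the spatial variation of the coefficients and $C_0$ is an absolute constant. In this range, Padé approximation reaches every rate below the optimal one. The linear dependence on $M$ cannot be improved. For a fixed plant and large rates, the least controller order is $2.370\ldots$ times the number of modes slower than the target, up to a logarithmic error.

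## I. Introduction

Diffusion and reaction processes are often actuated and measured at one boundary point. Their state is infinite-dimensional, but an implemented controller has finitely many states. The goal of this paper is to determine how many states a given decay rate requires, and to construct a controller with that many.

Gahlawat and Peet [1, Theorem 7] showed that if certain Sum-of-Squares conditions are feasible, then an observer-based controller gives decay rate $\delta$ to a scalar parabolic PDE with polynomial coefficients; see also [2]. Their conditions are sufficient, and their controller is itself a PDE. Backstepping observers [3] are also infinite-dimensional.

Finite-dimensional compensators with boundary input go back at least to Curtain [4]. Katz and Fridman [5] and Lhachemi and Prieur [6] give matrix inequalities that become feasible at sufficiently large order. Natarajan and Paunonen [7] obtain reduced-order controllers for abstract parabolic systems, again for sufficiently large order. These results do not decide whether a given order is enough. In the other direction, parity interlacing [8] requires only about one controller state per slow mode.

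A separate literature optimizes the decay rate at fixed order by assigning a root of high multiplicity. Henrion and Overton [9] prove local optimality of such a design for a mechanical benchmark. Blondel et al. [10] solve the global problem for polynomials subject to one affine constraint. Dominance of multiple roots of delay equations is studied in [11].

In this paper we consider the plants of [1] and replace the sufficient condition of [1, Theorem 7] by an exact one.

1. Theorems 1 and 2 give a necessary and sufficient condition, and a controller, at every order. They also cover observable self-adjoint plants that are vector-valued or multidimensional and have one collocated input and output.
2. Theorem 3 concerns the scalar one-dimensional plants. For $n\ge C_0(1+M)$, it reduces the condition to one eigenvalue computation with no free parameters, and it gives the sharp growth of the optimal rate.
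3. Theorem 4 shows that this reduction can fail at orders proportional to $M$, and can then overestimate the required order by any prescribed factor.

Several tools are classical. The necessity proof uses an elementary form of the definitizing polynomials of indefinite operator theory [12]. The controller is a multipoint Padé approximant [13], and one test vector is modeled on the Kaiser–Bessel window [14]. The constant $2\kappa$ in Theorem 3 also occurs for orthogonal polynomials with oscillatory weight [15].

All optimality statements concern the decay rate under linear time-invariant control. We make no claim about overshoot or robustness.

## II. Notation

Square roots are principal, and $J_\nu$, $I_\nu$ are the Bessel and modified Bessel functions. The letter $C$ denotes a positive absolute constant that may change from line to line. For $x>0$, let
$$\psi(x)=\sqrt{1+x^2}-\operatorname{arsinh}(1/x).$$
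Then $\psi'(x)=\sqrt{1+x^2}/x\ge1$ and $\psi(x)\ge x-1/x$. The unique zero of $\psi$ is the Laplace limit $\kappa=0.66274\ldots$.

## III. Background

We consider
$$w_t=a(x)w_{xx}+b(x)w_x+c(x)w,\qquad w(0,t)=0,\quad w_x(1,t)=u(t),\quad y(t)=w(1,t),\tag{1}$$
where $a\in C^2[0,1]$ is positive, $b\in C^1[0,1]$ and $c\in C[0,1]$. A controller of order $n\ge0$ is a real system
$$\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy,\qquad \xi(t)\in\mathbb R^n.$$
We write its transfer function as $P/Q$, with $Q(s)=\det(sI-A_c)$. Every real pair with $Q$ monic of degree $n$ and $\deg P\le n$ arises in this way.

### A. Self-adjoint form

Until the end of Section V we use only the following structure.

**Assumption S.** The plant is $\dot w=\mathcal Aw+\mathcal C^*u$, $y=\mathcal Cw$, on an infinite-dimensional real Hilbert space. The operator $\mathcal A$ is self-adjoint and bounded above, with compact resolvent. The scalar functional $\mathcal C$ is bounded on the form domain $V$ of $\mathcal A$ and vanishes on no eigenvector.

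For (1), put $p(x)=\exp(-\int_x^1b/a)$ and $\rho=p/a$. Then $\mathcal Aw=\rho^{-1}(pw')'+cw$, with $w(0)=w'(1)=0$, is self-adjoint in $L_2(\rho\,dx)$. Here $V=\{w\in H^1:w(0)=0\}$ and $\mathcal Cw=w(1)$. An eigenfunction cannot vanish together with its derivative at $1$, so Assumption S holds.

Under Assumption S, the eigenvalues $\sigma_1>\sigma_2>\cdots$ are simple. Let $e_j$ be orthonormal eigenvectors, and write $v_j=\langle v,e_j\rangle$ and $g_j=\mathcal Ce_j\neq0$. Then $\sum g_j^2/(1+|\sigma_j|)<\infty$, and the transfer function is
$$G(s)=\sum_j\frac{g_j^2}{s-\sigma_j}.$$
For (1), $G(s)=\varphi(1,s)/\varphi_x(1,s)$, where $a\varphi''+b\varphi'+c\varphi=s\varphi$, $\varphi(0)=0$ and $\varphi'(0)=1$. The number of modes slower than the rate $\delta\in\mathbb R$ is
$$m(\delta)=\#\{j:\sigma_j>-\delta\}.$$

### B. The closed loop

Splitting the series $\mathcal Cw=\sum g_jw_j$ gives $|\mathcal Cw|^2\le\epsilon\|w\|_V^2+K_\epsilon\|w\|^2$ for every $\epsilon>0$. The closed loop is therefore defined by a closed sectorial form on $V\times\mathbb R^n$. It generates an analytic semigroup and has compact resolvent. In particular, each right half-plane contains finitely many eigenvalues, and the growth bound equals the spectral abscissa [16].

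The closed-loop eigenvalues are
$$\{s\notin\{\sigma_j\}:Q(s)=P(s)G(s)\}\ \cup\ \{\sigma_j:P(\sigma_j)=0\}.\tag{2}$$
Indeed, off the spectrum of $\mathcal A$ the plant equation gives $y=G(s)u$, and the remaining equations have determinant $Q-PG$. At $s=\sigma_j$ the plant equation forces $u=0$ and leaves $y$ free, and the determinant is $P(\sigma_j)$.

**Definition 1.** A controller is *$\delta$-stabilizing* if all closed-loop eigenvalues satisfy $\operatorname{Re}s<-\delta$. We denote by $\delta_n^*$ the supremum of the $\delta$ for which such a controller of order $n$ exists.

A $\delta$-stabilizing controller yields the estimate sought in [1]: for some $K>0$,
$$\|(w(t),\xi(t))\|\le Ke^{-\delta t}\|(w(0),\xi(0))\|.$$
One of order $n$ exists exactly when $\delta<\delta_n^*$. Appending a fast decoupled state shows that $\delta_n^*$ is nondecreasing in $n$.

## IV. A Framework for Fixed-Order Synthesis

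Our conditions are operator inequalities on a subspace of finite codimension. Define the Hilbert space $\mathcal X_n$ and its closed subspace $\mathcal K_n$ by
$$\mathcal X_n=\Big\{v:\sum_j(1+|\sigma_j|)^{2n+1}v_j^2<\infty\Big\},\qquad \mathcal K_n=\{v\in\mathcal X_n:\mathcal C\mathcal A^kv=0,\ 0\le k\le n\}.$$
Here $\mathcal C\mathcal A^kv=\sum g_j\sigma_j^kv_j$ converges absolutely.

Invertibility of Vandermonde matrices has two consequences. First, a nonzero $v\in\mathcal K_n$ has at least $n+2$ nonzero coordinates. Second, finitely supported elements are dense in $\mathcal K_n$: truncate $v$ and then correct its first $n+1$ coordinates.

Put $r_v(s)=\sum g_jv_j/(s-\sigma_j)$. Suppose that $v\in\mathcal X_n$, $d\le n+1$, and $\mathcal C\mathcal A^kv=0$ for $k<d$. Then every polynomial $R$ of degree at most $d$ satisfies
$$R(s)r_v(s)=\sum_j\frac{g_jR(\sigma_j)v_j}{s-\sigma_j},\tag{3}$$
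because $(R(s)-R(\sigma))/(s-\sigma)$ has degree less than $d$ in $\sigma$.

For $\delta\in\mathbb R$ and $\omega\in[0,\infty)^n$, write $\lambda_j=\sigma_j+\delta$ and
$$W(s)=(s+\delta)\prod_{k=1}^n\big((s+\delta)^2+\omega_k^2\big),\qquad [v,v']=\sum_jW(\sigma_j)v_jv_j'.$$
The inequality of interest is
$$[v,v]<0\qquad\text{for all }v\in\mathcal K_n\setminus\{0\}.\tag{4}$$

When $-\delta\notin\{\sigma_j\}$, define the Hankel matrix
$$H_n(\delta,\omega)=\Big[\sum_j\frac{g_j^2\sigma_j^{i+k}}{W(\sigma_j)}\Big]_{i,k=0}^n.$$
Its $(i,k)$ entry is minus the sum of the residues of $s^{i+k}G/W$ at the zeros of $W$. It is thus determined by $2n+1$ values or derivatives of $G$.

**Lemma 1.** *Let $-\delta\notin\{\sigma_j\}$. Then (4) holds if and only if $H_n(\delta,\omega)$ has $m(\delta)$ positive eigenvalues. In that case $H_n(\delta,\omega)$ is invertible. If $m(\delta)=1$ and $[v,v]>0$ for some $v\in\mathcal K_n$, then $H_n(\delta,\omega)$ is negative definite.*

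*Proof.* Let $m=m(\delta)$. The form is negative definite on $\{v_1=\dots=v_m=0\}$, so every nonnegative subspace has dimension at most $m$. Hence the $[\cdot,\cdot]$-orthogonal complement of an $m$-dimensional positive definite subspace is negative definite.

Let $\mathcal Y\subset\mathcal X_n$ consist of the vectors $(g_jR(\sigma_j)/W(\sigma_j))_j$ with $\deg R\le n$. Its orthogonal complement is $\mathcal K_n$, and its Gram matrix in the monomial basis is $H_n$. The preceding observation proves the "if" statement and the last statement.

Conversely, suppose (4) holds. An element of $\mathcal Y\cap\mathcal K_n$ is orthogonal to itself, and so is zero. Thus $H_n$ is invertible and $\mathcal X_n=\mathcal Y\oplus\mathcal K_n$. Projection onto $\mathcal Y$ does not decrease the form. It therefore maps $\operatorname{span}(e_1,\dots,e_m)$ onto an $m$-dimensional positive definite subspace of $\mathcal Y$. ∎

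**Lemma 2.** *Suppose $[v,v]\le0$ on $\mathcal K_n$. Let $h\in\mathcal X_n$ be nonzero, with $\mathcal C\mathcal A^kh=0$ for $k<n$. Suppose that $W(\sigma_j)h_j=g_jR(\sigma_j)$ for all $j$, where $R$ is a polynomial of degree at most $n$. Let $s_0$ be either a zero of $r_h$ outside $\{\sigma_j\}$, or an eigenvalue $\sigma_i$ with $h_i=0$. Then $s_0$ is real and $s_0<-\delta$.*

*Proof.* Put $v_j=h_j/(s_0-\sigma_j)$. If $s_0=\sigma_i$, choose instead $v_i$ so that $\sum g_jv_j=0$. In both cases $(s_0-\mathcal A)v=h$ and $\mathcal Cv=0$. The identity $\mathcal C\mathcal A^{k+1}v=s_0\mathcal C\mathcal A^kv-\mathcal C\mathcal A^kh$ shows that the real and imaginary parts of $v$ lie in $\mathcal K_n$. Hence $\sum W(\sigma_j)h_j\bar v_j=\sum g_jR(\sigma_j)\bar v_j=0$, that is,
$$(s_0+\delta)\sum_jW(\sigma_j)|v_j|^2=\sum_j\lambda_jW(\sigma_j)|v_j|^2.$$
The right side is positive, since $\lambda_jW(\sigma_j)>0$ unless $\lambda_j=0$, and $v$ has at least two nonzero coordinates. The sum on the left is nonpositive. Therefore $s_0+\delta<0$. ∎

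## V. Controller Synthesis

We first show that (4) yields a controller, and then that this construction loses nothing.

**Theorem 1 (Synthesis).** *Let Assumption S hold and let $-\delta\notin\{\sigma_j\}$. Suppose $H_n(\delta,\omega)$ has $m(\delta)$ positive eigenvalues. Define $P(s)=\sum_{i=0}^nP_is^i$ by*
$$H_n(\delta,\omega)(P_0,\dots,P_n)^T=-(0,\dots,0,1)^T.$$
*Let $Q$ be the Hermite interpolant, of degree at most $2n$, to $PG$ at the zeros of $W$. Then $Q$ is real and monic of degree $n$. With the controller $P/Q$, every closed-loop eigenvalue is either a zero of $W$ or a real number less than $-\delta$. In particular, the controller is $\delta_0$-stabilizing for every $\delta_0<\delta$.*

*Proof.* Put $h_j=g_jP(\sigma_j)/W(\sigma_j)$. The linear system says that $\mathcal C\mathcal A^kh=0$ for $k<n$ and $\mathcal C\mathcal A^nh=-1$. Consider
$$P(s)G(s)-W(s)r_h(s)=\sum_jg_j^2\,\frac{P(s)W(\sigma_j)-W(s)P(\sigma_j)}{W(\sigma_j)(s-\sigma_j)}.$$
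Each term is a real polynomial of degree at most $2n$, with coefficients $O(g_j^2/(1+|\sigma_j|))$. The sum is therefore a real polynomial of degree at most $2n$. It interpolates $PG$ at the zeros of $W$, so it equals $Q$.

As $s\to+\infty$, we have $G(s)\to0$. Also $s^{n+1}r_h(s)\to-1$, by (3) with $R=s^n$ and dominated convergence. Thus $Q(s)/s^n\to1$.

Finally, $Q-PG=-Wr_h$, and $P(\sigma_i)=0$ exactly when $h_i=0$. The claim about the eigenvalues follows from (2) and Lemmas 1 and 2. ∎

**Theorem 2 (Exact condition at every order).** *Let Assumption S hold, and let $n\ge0$ and $\delta_0\in\mathbb R$. A $\delta_0$-stabilizing controller of order $n$ exists if and only if there are $\delta>\delta_0$, with $-\delta\notin\{\sigma_j\}$, and $\omega\in[0,\infty)^n$ such that $H_n(\delta,\omega)$ has $m(\delta)$ positive eigenvalues.*

*Proof.* Sufficiency is Theorem 1. For necessity, let $P/Q$ be $\delta_0$-stabilizing. Choose $\delta>\delta_0$ and $\epsilon>0$ such that $-\delta\notin\{\sigma_j\}$ and no closed-loop eigenvalue lies in $\Omega=\{\operatorname{Re}s\ge-\delta-\epsilon\}$.

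*Step 1: truncation.* Let $G_J$ be the sum of the first $J$ terms of $G$. Put $D_J=\prod_{j\le J}(s-\sigma_j)$ and $\Pi=\prod_{\sigma_j\in\Omega}(s-\sigma_j)$.

By (2), $\Pi(Q-PG)$ is analytic and has no zero on $\Omega$. Since $G\to0$ at infinity in $\Omega$, the quotient of $\Pi P$ by $\Pi(Q-PG)$ is bounded there. Moreover, $G-G_J\to0$ uniformly on $\Omega$. Hence, for large $J$, the polynomial $D_J(Q-PG_J)$, which has degree $J+n$, has no zero in $\Omega$.

Fix such a $J$. This property survives small changes of $P$ and $Q$. We first perturb $P$ so that it has degree $n$ and simple zeros, none shared with $QD_J$. We then add a small multiple of $P$ to $Q$ so that
$$f=Q/P-G_J$$
has only simple zeros. Now $f$ has $J+n$ simple poles, and $f(\infty)$ is finite and nonzero. Its $J+n$ zeros $s_i$ all lie outside $\Omega$.

*Step 2: counting zeros.* Let $N_+$ and $N_-$ count the real zeros with $f'>0$ and $f'<0$. Let $N_c$ count the conjugate pairs of nonreal zeros.

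As a map of the circle $\mathbb R\cup\{\infty\}$ to itself, $f$ has degree $N_+-N_-$. The degree is also the signed number of real poles. Each $\sigma_j$ has negative residue and contributes $+1$, while each real zero of $P$ contributes $\pm1$. Thus $N_+-N_-\ge J-n$. Since $N_++N_-+2N_c=J+n$, we obtain
$$N_-+N_c\le n.$$

Let $E_J$ be the product of the factors $(s-s_i)(s-\bar s_i)$, one for each nonreal pair and one for each real zero with $f'<0$. Put $W_J=(s+\delta+\epsilon)E_J$.

If $v\in\mathcal K_n$ is supported in $\{j\le J\}$, then $r_v=O(s^{-n-2})$, so $W_Jr_v^2/f=O(s^{-3})$. The residues of this function sum to zero, which gives
$$\sum_j(\lambda_j+\epsilon)E_J(\sigma_j)v_j^2=\sum_i\frac{W_J(s_i)r_v(s_i)^2}{f'(s_i)}\le0.\tag{5}$$
The inequality holds because only real zeros with $f'>0$ contribute, and $W_J\le0$ at those zeros.

*Step 3: passage to the limit.* Write $z=s+\delta$. Up to a positive constant, $E_J$ is a product of $n$ members of the compact set
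$$\Big\{\alpha_0+\alpha_1z+\alpha_2z^2\ \text{nonnegative on }\mathbb R:\ \alpha_i\ge0,\ \textstyle\sum\alpha_i=1\Big\},$$
which contains the constant $1$. Along a subsequence of $J$, all $n$ factors converge. Let $E(z)$ be the product of their limits. By (5) and density,
$$\sum_j(\lambda_j+\epsilon)E(\lambda_j)v_j^2\le0\qquad(v\in\mathcal K_n).\tag{6}$$
The polynomial $E$ is nonnegative, is positive for $z>0$, and has at most $n$ distinct real zeros.

*Step 4: moving the zeros to a vertical line.* Define $\tilde E_\tau$ by replacing each factor of $E$ with $\alpha_0+(\alpha_2+\tau)z^2$. For $z\le0$ and $\tau\ge0$ we have $\tilde E_\tau\ge E$. For $z>0$ we have $\tilde E_0\le E$. Only finitely many $\lambda_j$ are positive, so for small $\tau>0$,
$$\lambda_j\tilde E_\tau(\lambda_j)\le(\lambda_j+\epsilon/2)E(\lambda_j)\qquad\text{for all }j.$$
A nonzero $v\in\mathcal K_n$ has at least $n+2$ nonzero coordinates, so (6) gives
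$$\sum_j\lambda_j\tilde E_\tau(\lambda_j)v_j^2\le-\frac\epsilon2\sum_jE(\lambda_j)v_j^2<0.$$
Finally, $z\tilde E_\tau(z)$ is a positive multiple of $W$, with $\omega_k^2=\alpha_0/(\alpha_2+\tau)$ for the $k$th factor. Thus (4) holds, and Lemma 1 completes the proof. ∎

*Example 1.* For (1) and $n=0$ we have $\mathcal K_0=H_0^1(0,1)$. A static $\delta$-stabilizing gain therefore exists exactly when all Dirichlet eigenvalues are less than $-\delta$. This is the Sturm–Liouville criterion.

Inequality (4) is affine in each $\omega_k^2$ separately. We do not claim that it is jointly convex in them. The next section removes the search over $\omega$ when $n$ is large.

## VI. Optimality of the Padé Controller

For $\omega=0$, the construction of Theorem 1 is Padé approximation at $-\delta$. In the basis $(s+\delta)^{n-i}$, the matrix $H_n(\delta,0)$ becomes the congruent matrix
$$T_n(\delta)=\Big[-\frac{G^{(i+k)}(-\delta)}{(i+k)!}\Big]_{i,k=0}^n.$$
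Write $\mu_k(v,\delta)=\sum_j(\sigma_j+\delta)^kv_j^2$. For odd $k$ and $v\ne0$, this is strictly increasing in $\delta$.

**Lemma 3.** *There is a real number $\beta_n\le\delta_n^*$ such that (4) holds with $\omega=0$ exactly when $\delta<\beta_n$. At $\delta=\beta_n$, the form $\mu_{2n+1}$ is nonpositive on $\mathcal K_n$ and vanishes at some nonzero $v\in\mathcal K_n$. This $v$ satisfies*
$$\lambda_j^{2n+1}v_j=g_jR(\sigma_j)\quad\text{for all }j,\tag{7}$$
*where $R\neq0$ is a polynomial of degree at most $n$.*

*Proof.* Maximize $\mu_{2n+1}(v,\delta)$ over $v\in\mathcal K_n$ with $\sum(1+|\sigma_j|)^{2n}v_j^2=1$. A maximizing sequence is bounded in $\mathcal X_n$, and the normalization passes to weak limits by compactness. The form is weakly upper semicontinuous because it has finitely many positive terms. So the maximum is attained.

The maximum is continuous and strictly increasing in $\delta$. It is negative for $\delta<-\sigma_1$ and positive for large $\delta$. Let $\beta_n$ be its zero. Lemma 1 and Theorem 1 give $\beta_n\le\delta_n^*$.

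At $\delta=\beta_n$, a maximizer $v$ satisfies $[v,v']=0$ for all $v'\in\mathcal K_n$. Hence $[v,\cdot\,]$ is a combination of the functionals $\mathcal C\mathcal A^k$, $k\le n$, which is (7). We have $R\ne0$ because $v$ has at least two nonzero coordinates. ∎

We now return to (1). Define
$$\ell=\int_0^1\frac{dx}{\sqrt a},\qquad \tilde b=\frac{2b-a'}{4\sqrt a},\qquad q=c-\sqrt a\,\tilde b'-\tilde b^2,\qquad M=\ell\sqrt{\max q-\min q}.$$
Adding a constant to $c$ does not change $M$.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every plant (1) and every $n\ge C_0(1+M)$,*
$$\delta_n^*=\beta_n\qquad\text{and}\qquad\Big|\ell\sqrt{\delta_n^*+\max q}-2\kappa n\Big|\le C_0(M+\log n).$$
*In particular, for such $n$ and for $-\delta\notin\{\sigma_j\}$, a $\delta$-stabilizing controller of order $n$ exists if and only if $T_n(\delta)$ has $m(\delta)$ positive eigenvalues.*

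*Proof.* It suffices to prove the estimate for $\beta_n$, and to find a nonzero $v\in\mathcal K_n$ with
$$\mu_k(v,\beta_n)\ge0\qquad(k=1,3,\dots,2n+1).\tag{8}$$
Indeed, these moments remain nonnegative for $\delta>\beta_n$, and every $W$ is a nonnegative combination of odd powers of $s+\delta$. So (4) fails for all $\delta>\beta_n$ and all $\omega$. Theorem 2 then gives $\delta_n^*\le\beta_n$.

*Step 1: normal form.* Membership in $\mathcal K_n$ means that $\mathcal A^kv\in H_0^1$ for $k\le n$ and $(\mathcal A^kv)'(1)=0$ for $k<n$. The moments $\mu_0,\dots,\mu_{2n+1}$ are squared norms and energies of functions in $H_0^1$. Thus both $\mathcal K_n$ and the moments depend only on the differential expression.

The unitary Liouville transformation $X=\int_0^xa^{-1/2}$, $\tilde w=(p\rho)^{1/4}w$, turns that expression into $d^2/dX^2+q$. We subtract $\max q$ and rescale the interval, which replaces $\beta_n$ by $\ell^2(\beta_n+\max q)$. We may therefore assume
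$$\mathcal Aw=w''+qw\ \text{ on }[0,1],\qquad w(0)=w'(1)=0,\qquad -M^2\le q\le0.\tag{9}$$
We use the notation $D$, $\gamma_j$, $\hat v$ of the Appendix. Lemma 6 there proves the estimate for $\beta_n$.

Set $\delta=\beta_n$, and take $v$ and $R$ from Lemma 3. Since $1<4\kappa^2<2$, Lemma 6 and (14) give, for large $C_0$,
$$n^2\le\lambda_1\le\beta_n\le2n^2.$$

*Step 2: the zeros of $\hat v$.* The entire function $\hat v=Dr_v$ has order at most $1/2$. By Lemma 2, all its zeros are real and less than $-\delta$. Hadamard factorization gives
$$U(z):=\hat v(z-\delta)=U(0)\prod_i(1+z/t_i),\qquad t_i>0.$$
In particular, $v_1\ne0$. By (3) and (7),
$$(s+\delta)R(s)\hat v(s)=D(s)S(s),\qquad S(s)=\sum_j\frac{\lambda_j^{2n+2}v_j^2}{s-\sigma_j}.$$
On the real line $S'<0$ away from the poles, and $S$ runs from $+\infty$ to $-\infty$ between consecutive poles. An eigenvalue that is not a pole of $S$ contributes one further zero to $DS$. So an interval containing exactly $d$ eigenvalues contains between $d-1$ and $d+1$ zeros of $DS$, counted with multiplicity. It therefore contains between $d-n-2$ and $d+1$ zeros of $\hat v$.

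*Step 3: small coordinates.* Put $\theta=(1+1/n)\lambda_1\le3n^2$. By (14), $\lambda_j\ge-\theta$ implies $j\le n$. The $2n+2$ points $\lambda_j$ with $n<j\le3n+2$ lie in $[-100n^2,-\theta)$. By Step 2, at most $n+1$ of the $t_i$ lie in $(0,\theta]$, and at least $n$ lie in $(\theta,100n^2]$.

Let $-\theta\le z\le0$. The factor $|t_i+z|/(t_i+\lambda_1)$ is at most $1+1/n$ for the first group, at most $100/101$ for the second, and at most $1$ otherwise. Hence
$$|U(z)|\le4(100/101)^n|U(\lambda_1)|.$$
Since $|v_j|=|U(\lambda_j)|/\gamma_j$, the bounds (15) give
$$\sum_{-\theta<\lambda_j<0}v_j^2\le Cn^3e^{5M}\Big(\frac{100}{101}\Big)^{2n}v_1^2\le\frac{v_1^2}{e^2(n+1)},\tag{10}$$
provided $n\ge C_0(1+M)$ with $C_0$ large.

*Step 4: the moments.* Let $k<2n+1$ be odd. Because $\mu_{2n+1}(v,\delta)=0$,
$$\mu_k(v,\delta)=\sum_j\lambda_j^k\Big(1-(\lambda_j/\theta)^{2n+1-k}\Big)v_j^2.$$
The exponent $2n+1-k$ is even, so the terms with $\lambda_j\le-\theta$ or $\lambda_j\ge0$ are nonnegative. The term $j=1$ is at least $\lambda_1^kv_1^2/(n+1)$. Each term with $-\theta<\lambda_j<0$ is at least $-\theta^kv_j^2\ge-e^2\lambda_1^kv_j^2$. Thus (10) implies (8). ∎

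**Corollary 1.** *Fix a plant (1). For every $\delta$, the least order $n^*(\delta)$ of a $\delta$-stabilizing controller is finite. For all sufficiently large $\delta$ it equals $\min\{n:\beta_n>\delta\}$, and Theorem 1 with $\omega=0$ provides a controller of that order. As $\delta\to\infty$,*
$$n^*(\delta)=\frac{\ell\sqrt\delta}{2\kappa}+O(\log\delta)=\frac{\pi}{2\kappa}\,m(\delta)+O(\log m(\delta)),\qquad\frac\pi{2\kappa}=2.370\ldots$$

*Proof.* Let $n_0=\lceil C_0(1+M)\rceil$. If $\delta\ge\delta^*_{n_0}$, then $\beta_n\le\delta_n^*\le\delta$ for all $n\le n_0$. Theorem 3 covers the larger orders and shows that $\beta_n\to\infty$. For $n=n^*(\delta)$ we have $\beta_{n-1}\le\delta<\beta_n$, which gives the first formula. The second follows from the Weyl law $m(\delta)=\ell\sqrt\delta/\pi+O(1)$. To obtain the controller, apply Theorem 1 at any rate in $(\delta,\beta_n)$ whose negative is not an eigenvalue. ∎

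## VII. Plants for Which the Padé Controller Is Not Optimal

The next result shows that the threshold $C_0(1+M)$ cannot be replaced by one that is $o(M)$, even for the polynomial coefficients of [1]. It also shows that the frequencies in Theorem 2 are needed.

**Theorem 4.** *For every $K\ge1$ there is $\vartheta_K>0$ with the following property. For all sufficiently large $L$, there is a plant (1) with $a=1$, $b=0$, polynomial $c$, $M\le L$ and exactly one unstable mode, together with integers $N\ge\vartheta_KL$ and $n\le N/K$, such that*
$$\beta_N\le0<\delta_n^*\le\delta_N^*.$$

*Proof.* Fix a continuous function $\Theta\not\equiv0$, supported in $[0,1]$, with $0\le\Theta\le1$. Let $\epsilon\in(0,1/2]$ and $x_0=1-\epsilon$. We first treat
$$c(x)=L^2\,\Theta(L(x-x_0)),$$
with $L$ large depending on $\epsilon$.

*Step 1: spectral data.* Take a wide trapezoid $Z$, equal to $1$ on $[0,1]$, such that $\int(\Theta Z^2-Z'^2)>0$. The Rayleigh quotient of $Z(L(x-x_0))$ shows that $k=\sqrt{\sigma_1}$ lies in $[k_0L,L]$, where $k_0>0$ depends only on $\Theta$.

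If $w\in V$ has mean zero on $[x_0,x_0+1/L]$, then $\int cw^2\le\pi^{-2}\int w'^2$. Since $\int w'^2\ge(\pi^2/4)\int w^2$, the min–max principle gives $\sigma_2\le-1$. Thus $m(0)=1$.

In (12) we have $\Lambda\le CL$. The eigenfunction $\varphi(\cdot,\sigma_1)$ equals $\sinh(kx)/k$ on $[0,x_0]$. On $[x_0+1/L,1]$ it is a multiple of $\cosh k(1-x)$, so its modulus decreases there. With (12), this gives
$$L^{-C}e^{kx_0}\le\gamma_1\le L^Ce^{kx_0}.\tag{11}$$
For $j\ge2$, the eigenfunction on $[0,x_0]$ is $\sin(\sqrt{|\sigma_j|}\,x)/\sqrt{|\sigma_j|}$. Hence $\gamma_j^{-2}\le C|\sigma_j|$.

Choose $\epsilon$ so that $k_0\sqrt\epsilon/5>2K\epsilon$, and put
$$n=\lceil2\epsilon L\rceil,\qquad N=\lfloor k_0\sqrt\epsilon\,L/5\rfloor.$$

*Step 2: order $n$ succeeds.* Take $\delta=0$ and $\omega_1=\dots=\omega_n=\sigma_1$. For nonzero $v\in\mathcal K_n$, let $w=(\mathcal A-i\sigma_1)^nv$, and scale $v$ so that $\|w\|=1$. By (3), $\hat w$ has a zero of order at least $n$ at $i\sigma_1$. Lemma 4 with $\tau=0$, together with (11), gives
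$$|w_1|\le L^Ce^{\epsilon k}(\tan(\pi/8))^n\le L^Ce^{-\epsilon L/2}.$$
Consequently,
$$[v,v]=\sum_j\sigma_j|w_j|^2\le L^2|w_1|^2-(1-|w_1|^2)<0.$$
By Lemma 1, $H_n(0,\omega)$ has a positive eigenvalue.

*Step 3: the Padé test fails at order $N$.* Apply Lemma 5 at order $N$ with $\delta=0$. Here $\nu=2N+3\le\sqrt\epsilon\,k/2$. By (11), (17) and $\psi(x)\ge x-1/x$, the positive term in (16) is at least
$$L^{-C}e^{2\epsilon k-2\nu^2/k}\ge L^{-C}e^{3\epsilon k/2}.$$
The sum in (16) is at most $C\sum_{j\ge2}|\sigma_j|^{-1}\le CL$, because $\sigma_j\le\min\{-1,\,L^2-\pi^2(j-\frac12)^2\}$ for $j\ge2$. Thus $\mu_{2N+1}(v,0)>0$ for some $v\in\mathcal K_N$. By Lemma 1, $H_N(0,0)$ is negative definite.

*Step 4: polynomial coefficients.* Approximate $c$ uniformly by its Bernstein polynomials. They take values in $[0,L^2]$, so $M\le L$. The eigenvalues converge, and $G$ converges locally uniformly away from its poles. Hence the two Hankel matrices converge.

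For a sufficiently good approximation, $\sigma_2<0<\sigma_1$ and the conclusions of Steps 2 and 3 persist. Negative definiteness of $H_N(0,0)$ gives $\beta_N\le0$. The positive eigenvalue of $H_n(\delta,\omega)$ persists for small $\delta>0$, so Theorem 1 gives $\delta_n^*>0$. ∎

## VIII. Conclusion

For the plants of [1], we have characterized the decay rates that linear time-invariant controllers of each order can achieve. It always suffices to assign $2n+1$ closed-loop eigenvalues on a vertical line. Above an order proportional to $1+M$, they may all be assigned to one real point, and the least order is then decided by a Hankel matrix of Taylor coefficients. At orders that are a small multiple of $M$, complex interpolation points can save an arbitrarily large factor. The proofs rely on self-adjointness and on a single collocated input and output. Plants with several inputs, or with non-self-adjoint coupling, are not covered.

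## Appendix

Here $\mathcal Aw=w''+qw$ on $[0,1]$, with $q$ continuous and $w(0)=w'(1)=0$. Put
$$D(s)=\varphi_x(1,s),\qquad\gamma_j=\|\varphi(\cdot,\sigma_j)\|,\qquad\hat w(s)=\int_0^1w(x)\varphi(x,s)\,dx.$$

Let $F$ solve $F''=|q|F$, $F(0)=0$, $F'(0)=1$, and put $\Lambda=F(1)$. We have $|\sinh(x\sqrt s)/\sqrt s|\le xe^{x\operatorname{Re}\sqrt s}$. Iterating the Volterra equation for $\varphi$ therefore gives
$$|\varphi(x,s)|\le F(x)e^{x\operatorname{Re}\sqrt s}\le\Lambda e^{x\operatorname{Re}\sqrt s}.\tag{12}$$
Green's formula gives $\int e_j\varphi(\cdot,s)=g_jD(s)/(s-\sigma_j)$. Hence
$$\hat w=Dr_w,\qquad\gamma_j=|g_jD'(\sigma_j)|,\qquad|\hat w(\sigma_j)|=\gamma_j|w_j|.\tag{13}$$

Under (9), the min–max principle gives
$$-M^2\le\sigma_j+\pi^2(j-\tfrac12)^2\le0.\tag{14}$$
Moreover,
$$\Lambda\le e^M,\qquad\gamma_j\le e^M,\qquad\gamma_j^{-2}\le Cj^2e^{3M}.\tag{15}$$
The first bound follows from $|q|\le M^2$, and the second from (12) and $\sigma_j<0$.

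For the third, put $k^2=M^2-\sigma_j$ and $\mathcal E=\varphi'^2+k^2\varphi^2$ at $s=\sigma_j$. Then $|\mathcal E'|=|2\varphi\varphi'(M^2-q)|\le2M\mathcal E$, so $\mathcal E\ge e^{-2M}$. Also $\int\varphi'^2=\int(q-\sigma_j)\varphi^2\le k^2\gamma_j^2$. Therefore $2k^2\gamma_j^2\ge e^{-2M}$, and (14) completes the bound. Shifting $q$ by a constant shows that $\gamma_j^{-1}=O(j)$ for every continuous $q$.

**Lemma 4.** *Let $w$ be a complex unit vector, and suppose $\hat w$ vanishes to order at least $n$ at $s_0$. Let $\tau\ge0$, and suppose $\zeta_0=\sqrt{s_0+\tau}$ has positive real part. Then, for real $s>-\tau$ and $\zeta=\sqrt{s+\tau}$,*
$$|\hat w(s)|\le\Lambda e^\zeta\Big|\frac{\zeta-\zeta_0}{\zeta+\bar\zeta_0}\Big|^n.$$

*Proof.* For every complex $s$ we have $\operatorname{Re}\sqrt s\le\operatorname{Re}\sqrt{s+\tau}$. By (12), $e^{-\zeta}\hat w(\zeta^2-\tau)$ is therefore bounded by $\Lambda$ on $\operatorname{Re}\zeta>0$. Apply the Schwarz lemma $n$ times. ∎

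**Lemma 5.** *Let $\nu=2n+3$ and $\lambda_1=\sigma_1+\delta>0$. There is $v\in\mathcal K_n$ with*
$$\mu_{2n+1}(v,\delta)\ge\frac{I_\nu(\sqrt{\lambda_1})^2}{\lambda_1^2\gamma_1^2}-\sum_{\lambda_j<0}\frac{J_\nu(\sqrt{|\lambda_j|})^2}{\lambda_j^2\gamma_j^2}.\tag{16}$$

*Proof.* The function $B(s)=(s+\delta)^{-\nu/2}I_\nu(\sqrt{s+\delta})$ is entire. Since $|I_\nu(x)|\le e^{|\operatorname{Re}x|}$, it is $O(|s|^{-\nu/2}e^{\operatorname{Re}\sqrt s})$. Put $v_j=B(\sigma_j)/(g_jD'(\sigma_j))$. By (13), $v_j=O(j^{1-\nu})$, so $v\in\mathcal X_n$.

The standard estimate $D(s)=\cosh\sqrt s+O(|s|^{-1/2}e^{\operatorname{Re}\sqrt s})$ [17, Chapter 1] gives $|D(s)|\ge e^{\operatorname{Re}\sqrt s}/C$ on the circles $|s|=\pi^2l^2$, for large integers $l$. For $k\le n$, the integrals of $s^kB/D$ over these circles tend to zero. By the residue theorem, $\sum g_j\sigma_j^kv_j=0$, so $v\in\mathcal K_n$.

Now substitute $v_j^2=B(\sigma_j)^2/\gamma_j^2$ in $\mu_{2n+1}$, and discard the nonnegative terms with $j>1$. ∎

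We also use the uniform Debye expansion [18, Eq. 10.41.3]. It implies that, for all $\nu\ge C$ and $x>0$,
$$I_\nu(\nu x)\ge C^{-1}\nu^{-1/2}(1+x^2)^{-1/4}e^{\nu\psi(x)}.\tag{17}$$

**Lemma 6.** *There is an absolute constant $C_1$ such that, under (9) and for $n\ge C_1(1+M)$, we have $\beta_n>0$ and*
$$|\sqrt{\beta_n}-2\kappa n|\le C_1(M+\log n).$$

*Proof.* Put $\epsilon=C_2(M+\log n)/n$, where $C_2$ is a large absolute constant. Then take $C_1$ large enough that $\epsilon\le0.1$.

*Lower bound.* Let $\eta=2n$ and $\delta=\eta^2(\kappa-\epsilon)^2<\eta^2/2$. For nonzero $v\in\mathcal K_n$, the vector $w=(\mathcal A+\delta)^nv$ is nonzero, and we scale so that $\|w\|=1$. By (3), $\hat w=(s+\delta)^n\hat v$. Lemma 4 with $\tau=\delta+\eta^2$ gives, for $\lambda_j\ge-\eta^2/2$,
$$|\hat w(\sigma_j)|\le e^{M+2n\chi(r_j)},\qquad r_j=\sqrt{1+\lambda_j/\eta^2},\qquad\chi(r)=r-\tfrac12\log\Big|\frac{1+r}{1-r}\Big|.$$

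The function $\chi$ decreases on $(0,1)$, and $\chi(1/\sqrt2)<-0.1$. It increases on $(1,\infty)$, where $\chi(\sqrt{1+x^2})=\psi(x)$. Since $\lambda_j\le\delta$ and $\psi(\kappa-\epsilon)\le-\epsilon$, we get $\chi(r_j)\le-\epsilon$.

By (14), these indices satisfy $j\le n$. So (13) and (15) give
$$\sum_{\lambda_j\ge-\eta^2/2}w_j^2\le Cn^3e^{5M-4n\epsilon}\le\tfrac14.$$
Hence $\mu_{2n+1}(v,\delta)=\sum\lambda_jw_j^2\le\delta/4-3\eta^2/8<0$. Thus $\beta_n>\delta$, that is, $\sqrt{\beta_n}>2n(\kappa-\epsilon)$.

*Upper bound.* Let $\nu=2n+3$, and choose $\delta$ so that $\sqrt{\lambda_1}=\nu(\kappa+\epsilon)$. By (14),
$$\sqrt\delta\le\nu(\kappa+\epsilon)+M+2\le Cn.$$
By (15) and (17), the positive term in (16) is at least $C^{-1}n^{-5}e^{2\nu\epsilon-2M}$. Since $|J_\nu(x)|\le\min(1,x^2)$ for real $x$, the sum in (16) is at most
$$Ce^{3M}\sum_{\lambda_j<0}j^2\min(1,\lambda_j^{-2})\le Cn^3e^{3M}.$$
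For large $C_2$, the positive term is the larger. Hence $\beta_n<\delta$, which proves the upper bound. ∎
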